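\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the row constraints for wireless networks with hypergraph
interference models: a short proof of their worst-case performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For a finite conflict hypergraph whose edges have size at least two, the
weighted row constraints of Li and Negi guarantee that a demand vector can be
scheduled. Ganesan showed that the largest factor by which they overestimate
the required time is the interference degree of the hypergraph. A short,
self-contained proof of both statements is given, consisting of one exchange
step and one matrix inequality.
\end{abstract}

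\bigskip
\noindent\textbf{Index terms} --- conflict hypergraphs, row constraints,
interference degree, fractional chromatic number, maximal scheduling, exchange
arguments

\tableofcontents

%---------------------------------------------------------------
\section{Introduction}

A link in a wireless network can estimate the load around it by adding a
weighted sum of its neighbors' demands to its own demand. Let $B$ be the
largest of these estimates, and let $\chi_f$ be the duration of a shortest
schedule. For conflict graphs, the worst-case ratio $B/\chi_f$ is the
interference degree \cite{G10}; see also \cite{CKLS}. For conflict
hypergraphs, suitable weights were found by Li and Negi \cite{LN}. Ganesan
\cite[Corollary 4 and Theorem 8]{G19} defined the interference degree $\sigma$
of a hypergraph and proved that
\begin{equation}\label{eq:main}
\chi_f \le B \le \sigma\,\chi_f ,
\end{equation}
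where the factor $\sigma$ is attained on every hypergraph. Here and below,
hypergraphs are finite and their edges have size at least two. The first
inequality says that the local test is valid, and the second measures its cost.

The present note gives a simpler proof of this result. Most of the work in
\cite{G19} goes into the first inequality. It is obtained here by taking a
schedule of duration $B$ that delivers as much of the demand as possible, and
observing that an underserved link could be added to it. No induction, ordering
of the links, or analysis of a process in time is needed. The proof of the
second inequality in \cite{G19} is already short. The one given here is the
same averaging argument, condensed by recognizing $\sigma$ as the largest entry
of a matrix, and no new idea is claimed for that half.

%---------------------------------------------------------------
\section{System Model}

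The model is that of \cite{G19}. A \emph{conflict hypergraph} is a pair
$H=(L,\mathcal E)$, where $L=\{1,\dots,N\}$, $N\ge1$, is the set of links, and
each edge $E\in\mathcal E$ is a set of at least two links that may not all
transmit together. (The size restriction is implicit in \cite{G19}: a link
forming an edge by itself could never transmit.) Two distinct links are
\emph{neighbors} if some edge contains both, and $N_i$ is the set of neighbors
of $i$. A set of links is \emph{independent} if no edge lies inside it. The
family $\mathcal I(H)$ of independent sets includes the empty set and all
singletons.

A \emph{demand vector} is a vector $\tau\in\mathbb R_{\ge0}^N$. A
\emph{schedule} is a nonnegative vector $t=(t_J: J\in\mathcal I(H))$, and its
\emph{duration} is $|t|=\sum_J t_J$. Time given to the empty set is idle time.
Let $M$ be the matrix whose columns are the characteristic vectors $\one_J$ of
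the independent sets. Then $(Mt)_i=\sum_{J\ni i}t_J$ is the service received by
link $i$. The weighted fractional chromatic number is
\[
\chi_f(H,\tau)=\min\{\,|t| : t\ge0,\ Mt\ge\tau\,\},
\]
and $\tau$ is \emph{feasible} if $\chi_f(H,\tau)\le1$. Note that
$\max_i\tau_i\le\chi_f(H,\tau)\le\sum_i\tau_i$. Vector inequalities are
entrywise, and $\one$ is the all-ones vector.

%---------------------------------------------------------------
\section{Distributed scheduling algorithms}

The sufficient condition proved in this section is due to Li and Negi
\cite[Theorem 1]{LN}, who work with arrival processes and fluid limits. Two
derivations are available in the present model. In
\cite[Lemma 2 and Theorem 3]{G19}, subsets of $[0,1]$ are assigned by induction
on the links, and a second induction, on the edges, bounds the measure of the
times at which the next link is blocked. In \cite{G27}, a schedule is built by
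repeating a greedy scan whenever a link finishes, and Theorem~43 there, which
also proves other things, bounds the completion time of such schedules. Both
routes run a procedure and analyze its outcome. The simplification claimed here
is that the procedure can be dispensed with.

Two ingredients below are borrowed. The weights of \cite{LN} are designed so
that a set blocking a link has weight at least $1$ in that link's row; this is
stated explicitly in \cite[Section 2.2]{G27}. The extremal choice is a
fractional version of the folklore argument that, in a graph of maximum degree
$d$, a largest partial coloring with $d+1$ colors leaves no vertex uncolored.

\begin{Theorem}\label{thm:suff}
Let $H$ be a conflict hypergraph, and let $A$ be a nonnegative $N\times N$
matrix such that, for every link $i$,
\begin{equation}\label{eq:A}
A_{ii}=1
\qquad\text{and}\qquad
\sum_{j\in E-\{i\}}A_{ij}\ge1 \ \text{ for each edge } E\ni i .
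\end{equation}
If a demand vector $\tau$ satisfies $A\tau\le T\one$, then there is a schedule
$t$ of duration $T$ with $Mt=\tau$.
\end{Theorem}

\begin{proof}
The schedules with $|t|=T$ and $Mt\le\tau$ form a compact set, which contains
the idle schedule. Choose one that maximizes the total service
$\sum_j (Mt)_j$, and suppose $(Mt)_i<\tau_i$ for some $i$. Since $A\ge0$ and
$A_{ii}=1$,
\[
\sum_J t_J\sum_{j\in J}A_{ij}\;=\;(AMt)_i\;<\;(A\tau)_i\;\le\;T\;=\;\sum_J t_J .
\]
Hence some $J$ with $t_J>0$ has $\sum_{j\in J}A_{ij}<1$. By \eqref{eq:A}, this
$J$ contains neither $i$ nor $E-\{i\}$ for any edge $E\ni i$. So $J\cup\{i\}$
is a larger independent set. Transfer the time
$\varepsilon=\min\{t_J,\ \tau_i-(Mt)_i\}>0$ from $J$ to $J\cup\{i\}$. This
preserves $|t|=T$ and $Mt\le\tau$ and raises the total service by
$\varepsilon$, a contradiction.
\end{proof}

The case $T=1$, $A=I+W$ gives \cite[Theorem 3]{G19}; the symmetry of $W$
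assumed there is not needed. From now on, $A=I+[\Delta_{ij}]$, where
\[
\Delta_{ij}=\max\Big\{\frac1{|E|-1} : E\in\mathcal E,\ i,j\in E\Big\}
\quad\text{for } j\in N_i,
\]
and $\Delta_{ij}=0$ for all other $j$, including $j=i$. These are the weights
of \cite{LN}. The \emph{row bound} is
\[
B(H,\tau)=\max_i\,(A\tau)_i
=\max_i\Big(\tau_i+\sum_{j\ne i}\Delta_{ij}\tau_j\Big).
\]

\begin{Corollary}\label{cor:row}
For every conflict hypergraph $H$ and demand vector $\tau$, one has
$\chi_f(H,\tau)\le B(H,\tau)$. In particular, the row constraints
$B(H,\tau)\le1$ imply that $\tau$ is feasible.
\end{Corollary}

\begin{proof}
The sum in \eqref{eq:A} has $|E|-1$ terms, each at least $1/(|E|-1)$. So
Theorem~\ref{thm:suff} applies with $T=B(H,\tau)$.
\end{proof}

\noindent\emph{Remarks:}
The algorithmic content of the earlier proofs is retained, although it is not
needed in the sequel. Optimality of $t$ was used only for the final
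contradiction. Thus, in \emph{any} schedule of duration $B=B(H,\tau)$ with
$Mt\le\tau$, every underserved link $i$ can join some set $J\not\ni i$ with
$t_J>0$. This has two consequences.

First, starting from the idle schedule, the links may take turns in any order,
each making transfers until its demand is met. A transfer by $i$ either meets
that demand or uses up one of the finitely many sets not containing $i$, so
every turn ends. Whether $i$ can join $J$ depends only on $J\cap N_i$. This is
the distributed greedy algorithm of \cite{G19}.

Second, suppose a measurable schedule serves a maximal independent set of the
unfinished links at almost every instant. Let $t_J$ be the time it spends on
$J$ during $[0,B]$. A link still unfinished at time $B$ could join no set with
$t_J>0$, by maximality. So all links finish by time $B$, which is one of the
bounds in \cite[Theorem 43]{G27}.

%---------------------------------------------------------------
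\section{Worst-case Performance}

The worst-case performance of the sufficient condition in
Corollary~\ref{cor:row} is
\[
\beta(H)=\sup_{\tau\ge0,\ \tau\ne0}\frac{B(H,\tau)}{\chi_f(H,\tau)} .
\]

\begin{Definition}[\cite{G19}]
For a link $i$ of a conflict hypergraph $H$, put
\[
\Delta_i'=\max_{\substack{J\subseteq N_i\\ J\in\mathcal I(H)}}
\sum_{j\in J}\Delta_{ij},
\qquad
\Delta_i''=\max_{\substack{J\subseteq N_i\\ J\cup\{i\}\in\mathcal I(H)}}
\Big(1+\sum_{j\in J}\Delta_{ij}\Big).
\]
The \emph{interference degree} of $H$ is
$\sigma(H)=\max_i\max\{\Delta_i',\Delta_i''\}$.
\end{Definition}

\noindent\emph{Remarks:}
As pointed out in \cite{G19}, the factor $\max_i\max\{1,\Delta_i'\}$ stated in
\cite[Theorem 2]{LN} can be smaller than $\beta(H)$. Three links forming one
edge already show this (cf.\ \cite[Section 2.2]{G27}). There $\Delta_i'=1$ for
every $i$, whereas $\tau=(1,1,0)$ has $\chi_f=1$ and $B=3/2$.

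\medskip
The main theorem, \cite[Theorem 8]{G19}, is proved next.

\begin{Theorem}\label{thm:main}
For every conflict hypergraph $H$ and demand vector $\tau$,
\[
\chi_f(H,\tau)\le B(H,\tau)\le\sigma(H)\,\chi_f(H,\tau).
\]
For each $H$, equality holds on the right for the characteristic vector of some
nonempty independent set. Consequently, $\beta(H)=\sigma(H)$.
\end{Theorem}

\begin{proof}
The left inequality is Corollary~\ref{cor:row}. The entry
$(AM)_{iJ}=\sum_{j\in J}A_{ij}$ is unchanged when the links outside
$N_i\cup\{i\}$ are deleted from $J$. So its maximum over $J\not\ni i$ is
$\Delta_i'$, and its maximum over $J\ni i$ is $\Delta_i''$. In other words,
$\sigma(H)$ \emph{is the largest entry of $AM$}. A shortest schedule $t$ with
$Mt\ge\tau$ therefore gives
\[
A\tau\;\le\;AMt\;\le\;\sigma(H)\,|t|\,\one ,
\]
which is the right inequality. If $J$ indexes a column of $AM$ containing the
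largest entry, then $J\ne\emptyset$ because $\sigma(H)\ge1$. The demand
$\tau=\one_J$ has $\chi_f(H,\tau)=1$, and $A\tau$ is that column, so
$B(H,\tau)=\sigma(H)$.
\end{proof}

A conflict hypergraph is a \emph{$\beta$-star} if some link $x$ lies in every
edge and no other link lies in two edges. The formula of
\cite[Corollary 9]{G19} can be read off from the rows of $AM$.

\begin{Corollary}
If $H=(L,\mathcal E)$ is a $\beta$-star, then
\[
\beta(H)=\max\Big\{|\mathcal E|,\ 1+\sum_{E\in\mathcal E}\frac{|E|-2}{|E|-1}\Big\}.
\]
\end{Corollary}

\begin{proof}
In row $x$, a best set avoiding $x$ is $L-\{x\}$, which has weight
$|\mathcal E|$. A best set containing $x$ omits one other link from each edge,
which gives the second term. No other row exceeds the second term. Indeed, the
row of $A$ for a link $i\ne x$ in an edge $E$ is supported on $E$ and sums to
$2$. An independent set misses a link of $E$, so its weight is at most
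$2-\frac1{|E|-1}=1+\frac{|E|-2}{|E|-1}$. For a link in no edge, the weight is
at most $1$.
\end{proof}

For two edges of size four, this gives the value $7/3$ of \cite[Lemma 7]{G19}.

%---------------------------------------------------------------
\section{Concluding Remarks}

Both inequalities in \eqref{eq:main} come from averaging a row of the matrix
$AM$ over a schedule. No entry exceeds the interference degree, and this limits
the overestimate. An entry below $1$ identifies a link that can join an
independent set, and this makes the row constraints sufficient.

\end{document}
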